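# Robust Logistic Regression and Classification with Inserted and Deleted Samples: The Trade-off between Error and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression and noisy binary classification with Gaussian covariates in $\mathbb R^p$. An adversary inspects $n$ samples, inserts $\lambda n$ arbitrary ones and deletes $\rho n\le\lambda n$. At noise-to-signal ratio $\sigma\le1$, and for every integer $k\ge1$, we estimate the parameter with error of order

$$\lambda+\frac1k\sqrt{\lambda\rho\log(e+\sigma/\rho)}$$

from $p^{O(k)}/\lambda^2$ samples, in time polynomial in that number. A statistical query lower bound matches this error up to an absolute constant and matches the order of the exponent. For $\sigma>1$, the error at $\sigma=1$ is multiplied by $\sigma$ in both bounds. For $k=1$ we also give an algorithm that knows neither the link nor $\lambda,\rho,\sigma$, and whose sampling error is of the same order as without outliers.

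## 1 Introduction

A single corrupted covariate can ruin the maximum likelihood estimate in logistic regression. Feng, Xu, Mannor and Yan [17] proposed RoLR, which instead maximizes a trimmed correlation between labels and linear scores. At a fixed noise level, their main theorem bounds the parameter error by $O(\lambda+\sqrt{p/n})$ when $\lambda n$ outliers are added to $n$ authentic samples, or *inliers*.

That theorem needs every inlier to survive. An adversary who overwrites records, or merely flips labels, also removes inliers. For such an adversary, the best published polynomial-time error that we know of is $O(\lambda\sqrt{\log(1/\lambda)})$ [15].

We give insertions and deletions separate budgets and determine what the deletions cost.

- Theorem 1 extends both estimation theorems of [17] to deletions, at every noise level and without tuning parameters.
- Theorem 2, the main result, divides the error due to deletions by any integer $k$, at a cost of $p^{O(k)}$.
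- Theorem 3 shows that statistical query (SQ) algorithms cannot improve this trade-off.

For example, at unit noise level with a $\lambda$ fraction of samples overwritten, the optimal error $O(\lambda)$ is attained in time $p^{O(\sqrt{\log(1/\lambda)})}\mathrm{poly}(1/\lambda)$. In high dimension, SQ algorithms need an exponent of this order.

## 2 Related Works

Correlation estimators for Gaussian designs go back to Brillinger [6] and Plan and Vershynin [20]. Without outliers, the dependence of the optimal error on the noise level is described in [7, 18]. With outliers, robust gradient methods give error $O(\sqrt\lambda)$ under weaker assumptions than ours [9, 21]. Trimmed likelihood gives $O(\lambda\log(1/\lambda))$ at bounded signal strength [2]. Diakonikolas, Kane and Stewart [15] estimate the correlation vector within $O(\lambda\sqrt{\log(1/\lambda)})$. For noiseless labels, localization gives $O(\lambda)$ [1, 15, 22]. We borrow localization from [1], and its implementation by Gaussian weights from [15].

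Deletions are known to matter for Gaussian mean estimation. With insertions only, error $O(\lambda)$ is attainable in polynomial time [10], as it is for linear regression [11]. With deletions, [14] shows that error $O(\lambda)$ has SQ complexity $p^{\Omega(\log^{1/4}(1/\lambda))}$, and attains it with $O_\lambda(p^{O(\sqrt{\log(1/\lambda)})})$ queries. That paper is the closest to ours. Our upper and lower exponents have the same order, and they cover every target accuracy, noise level and ratio $\rho/\lambda$. A trade-off for mean estimation in a different, missing-data model appears in [12].

Our lower bound uses the hidden-direction construction of [14], the correlation argument of [16], and moment matching by duality as in [13]. Polynomial filters are used in [15], and with a reference sample in [19]. Stationary points of a different nonconvex objective are shown to be robust in [8].

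## 3 Robust Logistic Regression and Classification

### 3.1 Problem Setup

Throughout, $p\ge2$, the letters $c,C$ denote positive absolute constants, and $g\sim\mathcal N(0,1)$. Running times count arithmetic operations.

The $n$ inliers are independent copies of

$$x\sim\mathcal N(0,I_p),\qquad y=\operatorname{sign}(\langle\beta^*,x\rangle+\sigma\xi),\qquad\|\beta^*\|=1.\tag{1}$$

Here $\sigma\ge0$ and $\xi=\xi_1\cos\varphi+\xi_2\sin\varphi$ for some $\varphi\in[0,\pi/2]$. The variable $\xi_1$ is standard normal, $\xi_2$ is standard logistic, and $x,\xi_1,\xi_2$ are independent.

This covers both Gaussian models analysed in the proofs of [17], after dividing the covariates by their known scale $\sigma_x$. Their logistic model with additive noise $\mathcal N(0,\sigma_e^2)$ has $\sigma=\sqrt{1+\sigma_e^2}/\sigma_x$. Their classification model has $\sigma=\sigma_e/\sigma_x$ and $\varphi=0$.

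Let $\Psi$ be the distribution function of $\xi$. Then $\mathbb E[y|x]=\theta(\langle\beta^*,x\rangle)$ for the odd link $\theta(t)=2\Psi(t/\sigma)-1$, read as $\operatorname{sign}(t)$ when $\sigma=0$. We have

$$ce^{-Ct^2}\le\Psi'(t)\le Ce^{-|t|},\qquad|\Psi''(t)|\le C,\tag{2}$$

$$\theta(t)\ge\tfrac15\min\{1,t/\sigma\}\quad\text{for }t>0.\tag{3}$$

For (2), condition on the summand of $\xi$ with the smaller coefficient. For (3), note that $\mathbb P\{|\xi|\le t\}$ is concave in $t\ge0$ and, by Chebyshev's inequality, is at least $3/4$ at $t=2\pi/\sqrt3$.

Fix $0\le\rho\le\lambda\le1/2$. After seeing the inliers, the adversary deletes at most $\rho n$ of them and inserts at most $\lambda n$ arbitrary points of $\mathbb R^p\times\{\pm1\}$. The algorithm receives the resulting $N$ samples in arbitrary order. The setting of [17] is $\rho=0$, and overwriting corresponds to $\rho=\lambda$. Define

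$$\bar\sigma=\min\{1,\sigma\},\quad\sigma_+=\max\{1,\sigma\},\quad L=\log(e+\bar\sigma/\rho),\quad\mathcal E_k=\sigma_+\Big(\lambda+\frac{\sqrt{\lambda\rho L}}k\Big),$$

with $\rho L=0$ when $\rho=0$.

### 3.2 Objective Function

Trimming removes inliers from the tails, so it acts as a further deletion. We avoid this by applying one smooth weight function to both the data and the model.

Write $P[\psi]=\int\psi\,dP$. Let $\hat P$ and $\tilde P$ be finite measures representing the data and the model. Let $\Phi$ be a feature map, and let $\mathcal M\ni0$ be a compact convex set of positive semidefinite matrices of trace at most one. Put

$$h_M=\Phi^\top M\Phi,\qquad w_M=e^{-h_M},\qquad F(M)=(\hat P-\tilde P)[1-w_M].$$

Call $M\in\mathcal M$ *stationary* if

$$(\hat P-\tilde P)[w_M(h_{M'}-h_M)]\le1/N\quad\text{for all }M'\in\mathcal M.\tag{4}$$

**Lemma 1.** *(i) Let $\Lambda=1+(\hat P+\tilde P)[1+\|\Phi\|^4]$. A stationary $M$ can be found with $O(N^2\Lambda^2)$ linear maximizations over $\mathcal M$, each to accuracy $1/(2N)$.*

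*(ii) Let $M$ be stationary, and let $\hat P=P_I-P_D+P_O$ for nonnegative measures $P_I,P_D,P_O$. Suppose that $|(P_I-\tilde P)[w_Mh_{M'}]|\le\epsilon_1$ and $P_D[h_{M'}]\le\epsilon_2$ for all $M'\in\mathcal M$. Then*

$$P_O[w_Mh_{M'}]\le P_O[1]+2\epsilon_1+\epsilon_2+1/N\quad\text{for all }M'\in\mathcal M.$$

Below, $P_I,P_D,P_O$ are the contributions to $\hat P$ of all $n$ inliers, of the deleted inliers, and of the outliers.

### 3.3 First-Order Algorithm and Its Performance Guarantee

For a unit vector $u$ and a scale $s\in(0,1]$, set

$$A=I+(s^{-1}-1)uu^\top,\qquad z=Ax,\qquad b(x)=s^{-1}\exp\big(-\tfrac12(s^{-2}-1)\langle u,x\rangle^2\big).$$

The weight $b$ focuses on a band around the current decision boundary. Apply Lemma 1 with

$$\hat P[\psi]=\frac1N\sum_ib(x_i)\psi(z_i,y_i),\quad\tilde P=\mathcal N(0,I_p),\quad\Phi=\frac z{\sqrt2},\quad\mathcal M=\{M\succeq0:\operatorname{tr}M\le1\}.$$

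Since $\tilde P[w_Mzz^\top]=\det(I+M)^{-1/2}(I+M)^{-1}$, each linear maximization is an eigenvector computation. With the resulting $M$, define

$$m(u,s)=(I+M)\hat P[w_Myz].$$

The factor $I+M$ removes the bias caused by the weights, whatever the link.

**Lemma 2.** *Let $\tilde\beta=A^{-1}\beta^*$. For every $M\in\mathcal M$,*

$$(I+M)\,\mathbb E[b\,w_Myz]=\mu\tilde\beta/\|\tilde\beta\|\quad\text{for some }\mu\ge\tfrac1{25}\min\{1,s/\sigma\}.$$

**Algorithm 1.**

1. Discard samples with $\|x_i\|>4\sqrt N$, leaving the value of $N$ unchanged.
2. Compute $m$ at $s=1$, where it does not depend on $u$. Set $u=m/\|m\|$.
3. For $s=1/2,1/4,\dots$ with $s\ge1/N$, compute $m=m(u,s)$ and $u'=Am/\|Am\|$. Leave the loop if $\|m\|<1/50$ or $\|u'-u\|>2s$. Otherwise set $u=u'$.
4. Output $\hat\beta=u$.

Normalizing the zero vector returns an arbitrary unit vector.

**Theorem 1.** *Algorithm 1 runs in time $\mathrm{poly}(N,p)$. Let $\delta\in(0,1)$ and $\kappa=(p+\log(1/\delta))/n$. With probability at least $1-\delta$, for every action of the adversary,*

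$$\|\hat\beta-\beta^*\|\le C\sigma_+\Big(\lambda+\sqrt{\lambda\rho L}+\sqrt{\bar\sigma\kappa}+\kappa\Big).$$

**Remark 1.** The proof applies to every odd link satisfying (3). The last two terms are the outlier-free rate [7, 18], with no logarithmic loss.

**Remark 2.** Take $\rho=0$ and $\sigma_x=1$. Theorem 1 of [17] has a prefactor of order $e^{\sigma_e^2}$, which becomes $\sqrt{1+\sigma_e^2}$ here. For $\sigma_e\le1$, the term $\sqrt{p/n}$ in their Theorem 2 becomes $\sqrt{\sigma_ep/n}+p/n$.

These comparisons are with the bounds as printed. Their proofs bound retained covariates by $O(\sqrt{\log(np)/n})$ while taking expectations over covariates of norm about $\sqrt p$. In fact, by Theorem 3(i) below, the noise-independent term $2\lambda$ in their Theorem 2 cannot hold for large $\sigma_e$. We use no result of [17].

### 3.4 Higher-Order Algorithm and Its Performance Guarantee

The factor $\sqrt L$ arises because a linear score is large on deleted tail points. A polynomial of degree $k$ can stay bounded on $[-\sqrt L,\sqrt L]$ and still have slope of order $k/\sqrt L$ at the origin. Searching over polynomials of a single linear form is a nonconvex problem, so we use all polynomials whose tails are light on a Gaussian reference sample.

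The algorithm is given the model and $\lambda,\rho,k$. Let $C_0$ be a large absolute constant. Let $C_1$ be such that the bound of Theorem 1 is at most $C_1\mathcal E_1$ whenever $\kappa\le\lambda^2$.

**Algorithm 2.**

1. Let $u$ be the output of Algorithm 1. If $\rho L\le C_0\lambda$, output $u$. Otherwise put $a=\lambda/\bar\sigma$ and $r=\rho/\bar\sigma$, and replace $k$ by $\min\{k,\lfloor\sqrt{rL/a}\rfloor\}$. If $C_1\mathcal E_1>1/2$, reset $u=0$.
2. Let $B=\{x:|\langle u,x\rangle|\le\bar\sigma\}$ and $\eta=\mathbb E[\theta'(\langle u,x\rangle)\mid B]$. Let $x^\perp$ be the projection of $x$ onto $u^\perp$. Let $\Phi(x)$ list the orthonormal Hermite polynomials of degree at most $k$ in $x^\perp$.
3. Draw $\tilde x_1,\dots,\tilde x_N\sim\mathcal N(0,I_p)$. Using the original $N$ samples, and omitting all terms with $\|\Phi\|>N$, define
$$\hat P[\psi]=\frac1{N\,\mathbb P(B)}\sum_{i:x_i\in B}\psi(x_i,y_i),\qquad\tilde P[\psi]=\frac1N\sum_i\psi(\tilde x_i).$$
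4. Let $w=w_M$ for a stationary point $M$ in
$$\mathcal M=\{M\succeq0:\ \operatorname{tr}M\le1/100,\ \ \tilde P[(h_M-a/r)_+]\le a\}.$$
5. Let $\mathcal F=\{\langle q,\Phi\rangle:qq^\top\in\mathcal M\}$. Over $\chi\in u^\perp$ with $\|\chi\|\le1$, find $\hat\chi$ minimizing, to accuracy $1/N$,
$$J(\chi)=\max_{f\in\mathcal F}\big|\hat P[wyf]-\eta\tilde P[wf\langle\chi,x\rangle]\big|.$$
6. Output the normalization $\hat\beta$ of $\hat\chi+\sqrt{1-\|\hat\chi\|^2}\,u$.

**Theorem 2.** *Let $k\ge1$, $\lambda>0$, $\delta\in(0,1)$ and $n\ge p^{Ck}/(\delta\lambda)^2$. Algorithm 2 runs in time $\mathrm{poly}(N,p^k)$. Against any adversary, with probability at least $1-\delta$,*

$$\|\hat\beta-\beta^*\|\le C\mathcal E_k=C\sigma_+\Big(\lambda+\frac1k\sqrt{\lambda\rho\log(e+\bar\sigma/\rho)}\Big).$$

*Neither $C$ nor the degree of the polynomial depends on $k$.*

This also bounds the population risk $\mathcal R(\beta)=\mathbb P\{y\ne\operatorname{sign}\langle\beta,x\rangle\}$.

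**Corollary 1.** *On the event of Theorem 2, $\mathcal R(\hat\beta)-\mathcal R(\beta^*)\le C\min\{\mathcal E_k,\mathcal E_k^2/\sigma\}$.*

## 4 Lower Bounds

Let $P_\beta$ be the law (1) with parameter $\beta$. The population version of our adversary produces a *corruption* of $P_\beta$. This is a probability measure $Q\propto P_\beta-D+O$, where $0\le D\le P_\beta$ has mass at most $\rho$ and $O\ge0$ has mass at most $\lambda$. An SQ algorithm with tolerance $\tau$ adaptively submits functions $\psi$ with values in $[-1,1]$. For each, it receives a number within $\tau$ of $Q[\psi]$.

**Theorem 3.** *Fix any model (1) and any $0\le\rho\le\lambda\le1/2$, all known to the estimator.*

*(i) For every $n$ and every estimator, there are a parameter $\beta^*$ and an adversary for which the error is at least $c\min\{1,\sigma_+\lambda\}$ with probability at least $1/4$.*

*(ii) Let $p\ge C$ and $k\ge1$. Suppose an SQ algorithm makes at most $e^{c\sqrt p}p^{-(k+1)/4}$ queries of tolerance $\tau\ge2p^{-(k+1)/8}$. Then there are a parameter $\beta^*$, a corruption of $P_{\beta^*}$ and a valid oracle for which the error is at least $c\min\{1,\mathcal E_k\}$ with probability at least $1/2$.*

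Thus, for $k\log p\le c\sqrt p$, beating Theorem 2 by more than a constant factor requires $p^{\Omega(k)}$ queries or tolerance $p^{-\Omega(k)}$. In particular, reaching the optimal error $O(\sigma_+\lambda)$ takes an exponent of order $1+\sqrt{\rho L/\lambda}$.

## 5 Conclusions

Deleting inliers does not change the order of the best large-sample error, but it raises the SQ complexity of reaching it. Theorems 2 and 3 determine this cost at every noise level, up to constants in the error and in the exponent. The design is assumed to be isotropic Gaussian, the computational lower bound concerns SQ algorithms only, and we have not optimized the running times.

---

# Supplementary Material

## 6 Proof of Lemma 1

*Proof.* (i) We use the Frank–Wolfe method, starting at $M=0$. The left side of (4) is the derivative of $F$ in the direction $M'-M$. Since $|h_{M'}-h_M|\le\|\Phi\|^2$, the second derivative along this segment is at most $\Lambda$ in absolute value.

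Find $M'$ maximizing the first derivative to accuracy $1/(2N)$. If its value is at most $1/(2N)$, then (4) holds. Otherwise move a fraction $1/(2N\Lambda)$ of the way to $M'$, which increases $F$ by at least $1/(8N^2\Lambda)$. The claim follows from $F(0)=0$ and $F\le\Lambda$.

(ii) We have

$$
\begin{aligned}
P_O[w_Mh_{M'}]&\le(\hat P-\tilde P)[w_Mh_{M'}]+\epsilon_1+\epsilon_2\\
&\overset{(a)}\le(\hat P-\tilde P)[w_Mh_M]+\epsilon_1+\epsilon_2+1/N\\
&\overset{(b)}\le P_O[1]+2\epsilon_1+\epsilon_2+1/N.
\end{aligned}
$$

Step (a) is (4). Step (b) uses $P_D\ge0$ and $he^{-h}\le1$. $\square$

## 7 Proof of Lemma 2

*Proof.* The function $b$ is the density of $\mathcal N(0,A^{-2})$ relative to $\mathcal N(0,I)$. So, under the weight $b\,w_M$, the law of $z$ is $\det(I+M)^{-1/2}$ times $\mathcal N(0,\Sigma)$, where $\Sigma=(I+M)^{-1}$. Also $\langle\beta^*,x\rangle=\langle\tilde\beta,z\rangle$.

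Put $\tau^2=\tilde\beta^\top\Sigma\tilde\beta$. Conditioning on $\langle\tilde\beta,z\rangle$ gives

$$\mathbb E[b\,w_Myz]=\det(I+M)^{-1/2}\,\mathbb E[g\theta(\tau g)]\,\Sigma\tilde\beta/\tau.$$

Now $\det(I+M)\le e$ and $s/\sqrt2\le\tau\le\|\tilde\beta\|$. By (3),

$$\mu\ge\frac{e^{-1/2}}{5\sqrt2}\,\mathbb E\big[|g|1_{\{|g|\ge1\}}\big]\min\{1,s/\sigma\}\ge\frac1{25}\min\{1,s/\sigma\}.\qquad\square$$

## 8 Technical lemmas for proving Theorem 1

**Tools: Bernstein's inequality and chaining**

Let $P_n$ denote the average over the $n$ inliers. We use Bernstein's inequality in the following form [4, Theorem 2.10]. If $\mathbb E|f|^j\le j!\,VT^{j-2}$ for all integers $j\ge2$, then $|(P_n-\mathbb E)f|\le2\sqrt{V\ell/n}+T\ell/n$ with probability at least $1-2e^{-\ell}$.

**Lemma S.1.** *Let $f_\vartheta$ depend continuously on $\vartheta$ in a subset of the ball of radius $3$ in $\mathbb R^{d_0}$. Suppose that for all $j\ge2$,*

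$$\mathbb E|f_\vartheta|^j\le s\,j!\,\Gamma^jT^{j-2},\qquad\mathbb E|f_\vartheta-f_{\vartheta'}|^j\le s\,j!\,(\Gamma\|\vartheta-\vartheta'\|)^jT^{j-2}.$$

*Then for $\ell\ge d_0$, with probability at least $1-e^{-\ell}$,*

$$\sup_\vartheta|(P_n-\mathbb E)f_\vartheta|\le C\Gamma\big(\sqrt{s\ell/n}+T\ell/n\big).$$

*Proof.* For $i\ge0$ take a $2^{-i}$-net of size at most $(C2^i)^{d_0}$. Apply Bernstein's inequality, with $C(i+1)\ell$ in place of $\ell$, to the points of net $0$ and to all pairs from nets $i$ and $i+1$ at distance at most $2^{1-i}$. The failure probabilities sum to at most $e^{-\ell}$. Telescope along nearest net points and use $\sum_i(i+1)2^{-i}<\infty$. $\square$

The next lemma is uniform in $u$, so the same samples can be reused in every round.

**Lemma S.2.** *Let $s,\zeta\in(0,1]$ satisfy $d:=ns\zeta^2\ge p$, and put $r=\rho/s$. With probability at least $1-e^{-3d}$, the following hold for all unit $u$ with $\|u-\beta^*\|\le s$, all unit $v$, all $M\succeq0$ with $\operatorname{tr}M\le1$, and all sets $\mathcal D$ of at most $\rho n$ inliers:*

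$$\big|(P_n-\mathbb E)[b\,w_My\langle v,z\rangle]\big|+\big|(P_n-\mathbb E)[b\,w_M\langle v,z\rangle^2]\big|\le C\zeta,\tag{S.1}$$

$$\frac1n\sum_{i\in\mathcal D}b(x_i)\langle v,z_i\rangle^2\le C\big(r\log(e+1/r)+\zeta^2\big).\tag{S.2}$$

*Proof.* Put

$$t_0=\frac{\sqrt{1-s^2}}s\langle\beta^*,x\rangle,\qquad q=\frac{\sqrt{1-s^2}}s(u-\beta^*),\qquad t=t_0+\langle q,x\rangle.$$

Then $\|q\|\le1$ and $sb=e^{-t^2/2}$. For any vector $v$ we have $\langle v,z\rangle=\langle v,x\rangle+\alpha t$, where $\alpha=\sqrt{(1-s)/(1+s)}\,\langle v,u\rangle$. From now on let $q,v,\alpha$ range freely over their unit balls, and set

$$X=\langle v,x\rangle+\alpha t,\qquad V=e^{-t^2/4}X.$$

For the original parameters, $sb\langle v,z\rangle^2=V^2$.

*Step 1: tails.* Since $t_0^2\le2t^2+2\langle q,x\rangle^2$, we have

$$X^2\le2\langle v,x\rangle^2+2\langle q,x\rangle^2-t_0^2+4t^2.$$

Also $4t^2e^{-t^2/2}\le3$. Hence for $\tau\ge0$,

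$$(V^2-3-\tau)_+\le\tfrac12\big(H(v)+H(q)\big),\qquad H(v):=(4\langle v,x\rangle^2-t_0^2-\tau)_+.$$

The function $H$ is convex, and the unit ball lies in the convex hull of $5^p$ vectors of norm $2$. Multiplying the Gaussian measure by $e^{-t_0^2/64}$ gives at most $Cs$ times a centered Gaussian law with covariance $\preceq I$. So $\mathbb Ee^{H(v)/64}\le1+Cse^{-\tau/64}$ for $\|v\|\le2$.

Chernoff's bound and a union bound now give, with probability at least $1-e^{-6d}$,

$$\sup_{q,v,\alpha}(P_n+\mathbb E)(V^2-3-\tau)_+\le Cs(e^{-\tau/64}+\zeta^2).\tag{S.3}$$

The left side of (S.2) is therefore at most $r(3+\tau)+C(e^{-\tau/64}+\zeta^2)$. Taking $\tau=64\log(e+1/r)$ proves (S.2), which is trivial if $r=0$. Taking $\tau=\zeta^{-2}$ shows that truncating $V^2$ at $T^2:=3+\zeta^{-2}$ changes its empirical and true means by at most $Cs\zeta^2$.

*Step 2: cosine weights.* Fix an integer $R\ge1$. Let $\vartheta=(q,v,\alpha,v',\alpha')$ range over the product of unit balls in $\mathbb R^{3p+2}$. Define

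$$W=\cos\big(R(\langle v',x\rangle+\alpha't)\big),\qquad f_1=ye^{-t^2/4}VW,\qquad f_2=\min\{V^2,T^2\}W.$$

Let a dot denote the derivative in a unit direction $\dot\vartheta$, and put

$$Y=1+|\langle v,x\rangle|+|\langle\dot v,x\rangle|+|\langle\dot v',x\rangle|+|\langle\dot q,x\rangle|.$$

Then $|\dot t|\le Y$, and each of $|X|$, $|\dot X|$, $|\dot W|/R$ is at most $Y+|t|$. It follows that $|V|\le Ce^{-t^2/8}Y$ and $|\dot V|+|V\dot W|\le CRe^{-t^2/8}Y^2$. For $f\in\{f_1,f_2\}$, almost everywhere on each parameter segment,

$$|f|+|\dot f|\le CR\,e^{-t^2/8}Y^2\min\{Y,T\}.$$

The variable $t$ is a linear form in $x$ whose coefficient vector has norm at least $\sqrt{1-s^2}/s-1$. The change of measure from Step 1 therefore gives, for $j\ge2$,

$$\mathbb E(|f|+|\dot f|)^j\le(CR)^jT^{j-2}\,\mathbb E[e^{-t^2/4}Y^{2j+2}]\le s\,j!\,(CR)^jT^{j-2}.$$

Integrating along segments and using Jensen's inequality verifies the hypotheses of Lemma S.1 with $\Gamma=CR$. Apply it with $\ell=6Rd$, and recall that $T\le2/\zeta$. With probability at least $1-3e^{-6d}$, for both functions and all $R$,

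$$\sup_\vartheta|(P_n-\mathbb E)f|\le CR^2s\zeta.$$

By Step 1, the same bound holds for $V^2W$.

*Step 3: Gaussian weights.* We have $w_M=\mathbb E_\gamma\cos\langle\gamma,z\rangle$ for $\gamma\sim\mathcal N(0,M)$. For each $\gamma$, apply Step 2 with $R=\lfloor\|\gamma\|\rfloor+1$ and $v'=\gamma/R$. Since $\mathbb E\|\gamma\|^2\le1$, we have $\mathbb ER^2\le4$. Averaging over $\gamma$ and dividing by $s$ proves (S.1). The total failure probability is at most $5e^{-6d}\le e^{-3d}$. $\square$

**Lemma S.3.** *Suppose that the event of Lemma S.2 holds, that Algorithm 1 discards no inlier, and that $\|u-\beta^*\|\le s$. Put $a=\lambda/s$. With $\mu$ as in Lemma 2,*

$$\big\|m(u,s)-\mu\tilde\beta/\|\tilde\beta\|\big\|\le e_s:=C\big(a+\sqrt{ar\log(e+1/r)}+\zeta\big).$$

*If $e_s\le\mu/4$, then $\|u'-\beta^*\|\le16se_s/\mu$.*

*Proof.* We have $P_O[1]\le2a$, $P_D[1]\le2r$, $|n/N-1|\le2\lambda$ and $1/N\le\zeta$. Each $h_{M'}$ is a convex combination of $0$ and functions $\langle v,z\rangle^2/2$. So Lemmas 1(ii) and S.2 give, for unit $v$,

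$$(P_O+P_D)[w_M\langle v,z\rangle^2]\le C\big(a+r\log(e+1/r)+\zeta\big).$$

By Cauchy–Schwarz, $|(P_O-P_D)[w_My\langle v,z\rangle]|\le C\big(a+\sqrt{ar\log(e+1/r)}+\zeta\big)$. The first claim follows from (S.1), Lemma 2 and $\|I+M\|\le2$.

Write $m=\mu\tilde\beta/\|\tilde\beta\|+\epsilon$. Then

$$A\epsilon=(s^{-1}-1)\langle u,\epsilon\rangle\beta^*+\big[\epsilon+(s^{-1}-1)\langle u,\epsilon\rangle(u-\beta^*)\big].$$

The bracket has norm at most $2e_s$, and $\|\tilde\beta\|\le\|A^{-1}u\|+\|u-\beta^*\|\le2s$. Hence $Am$ is a positive multiple of $(1+\alpha)\beta^*+\epsilon'$, where $|\alpha|\le2e_s/\mu\le1/2$ and $\|\epsilon'\|\le4se_s/\mu$. Divide by $1+\alpha$. The second claim follows because normalizing a vector at most doubles its distance to a unit vector. $\square$

## 9 Proof of Theorem 1

*Proof.* After the first step of the algorithm, $\Lambda$ is polynomial in $N,p$ in every round. Lemma 1(i) gives the running time.

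Put $s_*=\bar\sigma+\kappa$ and $\varepsilon=\lambda+\sqrt{\lambda\rho L}+\sqrt{\kappa s_*}$. We must bound the error by $C\sigma_+\varepsilon$, so we may assume that $\sigma_+\varepsilon$ is below a small absolute constant. Each inlier has norm at most $\sqrt p+\sqrt{2n}\le4\sqrt N$ with probability at least $1-e^{-n}$. Thus none is discarded, except with probability $ne^{-n}\le\delta/2$.

Call a dyadic scale $s\le1$ *reliable* if $s\ge C_2\varepsilon$, where $C_2$ is a large constant. The scale $1$ is reliable, and every reliable scale is at least $1/N$. For reliable $s$ take

$$\zeta_s^2=\frac\kappa s\max\{s/s_*,\,s_*/s\}^{1/2}.$$

Then $\zeta_s\le(\varepsilon/s)^{1/4}$ always, and $\zeta_s\le2\varepsilon/s$ if $s\le2s_*$. Lemma S.2 holds at all reliable scales except with probability

$$2\sum_{j\ge0}\exp(-3n\kappa2^{j/2})\le\delta/2.$$

For $C_2$ large, every reliable $s$ satisfies

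$$e_s\le1/3200,\qquad\text{and}\qquad se_s\le C\varepsilon\ \text{ if }s\le2\bar\sigma.\tag{S.4}$$

At $s=1$ we may apply Lemma S.3 with $u=\beta^*$. The initial estimate therefore has error at most $2e_1/\mu\le50\sigma_+e_1$. This is at most $1/2$, by the first part of (S.4) if $\sigma\le1$ and by the second part otherwise.

Suppose a reliable round $s\le1/2$ begins with $\|u-\beta^*\|\le s$. If $\|m\|\ge1/50$, then $\mu\ge1/100$, and Lemma S.3 gives

$$\|u'-\beta^*\|\le1600se_s\le s/2.\tag{S.5}$$

The update is then accepted, and the hypothesis holds for the next round. If $s\ge\sigma$, then $\|m\|\ge1/25-e_s\ge1/50$. So a reliable round can end the loop only when $s<\sigma$.

Let $s$ be the last reliable scale at which $u$ is set. There are two cases.

- If $s/2$ is not reliable, then $s<2C_2\varepsilon$. The current error is at most $s/2$, and all later updates together move $u$ by at most $2s$. The final error is at most $5C_2\varepsilon$.
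- If $s/2$ is reliable, the loop ends there, so $s\le2\bar\sigma$. By (S.4), together with (S.5) or the initial bound, the final error is at most $C\sigma_+\varepsilon$. $\square$

## 10 Technical lemmas for proving Theorem 2

In this and the following sections, $a=\lambda/\bar\sigma$ and $r=\rho/\bar\sigma$. The relevant regime is

$$0<r\le a,\qquad k^2a\le rL,\qquad L=\log(e+1/r)\ge C_0.\tag{S.6}$$

It implies $k^2\le L$, $a\le rL$ and $e^{-L}\le r\le2e^{-L}$. In particular, any fixed positive power of $r$ times any fixed power of $L$ is small when $C_0$ is large.

Let $\bar\Phi$ be an orthonormal basis, under $\mathcal N(0,I_p)$, of the polynomials of degree at most $k$. It has $K\le(p+1)^k$ elements, and $1\le\|\Phi\|\le\|\bar\Phi\|$ pointwise for every $u$.

**Lemma S.4.** *Let $\mathcal G$ consist of the functions*

$$1_{\{|\langle u,x\rangle|\le\bar\sigma\}}e^{-h}y^jq\qquad\text{and}\qquad1_{\{|\langle u,x\rangle|\le\bar\sigma\}}(q-\tau)_+.$$

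*Here $u\in\mathbb R^p$, $j\in\{0,1\}$, $\tau\ge0$, and $h,q$ are polynomials of degree at most $2k$ with $h\ge0$ and $|q|\le\|\bar\Phi\|^2$. Then*

$$\mathbb E\sup_{\psi\in\mathcal G}|(P_n-\mathbb E)\psi|\le C3^kK^2/\sqrt n.$$

*Proof.* We use two facts [23, Theorems 2.6.7 and 2.14.1]. A VC-subgraph class of index $d$ with envelope $G$ has $L^2(Q)$ covering numbers at most $(C/\epsilon)^{Cd}$ at radius $\epsilon\|G\|_{L^2(Q)}$, for all $Q$ and $\epsilon\in(0,1)$. Any class with such covering numbers has expected uniform deviation at most $C\|G\|_2\sqrt{d/n}$.

The polynomials of degree at most $2k$ form a vector space of dimension at most $K^2$, and monotone transformations preserve the VC-subgraph bound. So every factor above ranges over a class of index $O(K^2)$. Products of covers cover $\mathcal G$, with $d=O(K^2)$ and $G=\|\bar\Phi\|^2$. Finally, Gaussian hypercontractivity gives $\|G\|_2\le\sum_i\|\bar\Phi_i\|_4^2\le3^kK$. $\square$

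**Lemma S.5.** *Assume (S.6). Let $\omega=k/(10\sqrt L)$, and let $S$ be the degree-$k$ Taylor polynomial of $\sin(\omega t)$ at $0$. Then*

$$\|S(g)-\omega g\|_2\le\omega/5,\qquad\mathbb E(S(g)^2/4-1)_+\le r/2.$$

*Proof.* Taylor's theorem gives $|S(t)-\sin\omega t|\le|\omega t|^{k+1}/(k+1)!$. Since $\|g^j\|_2\le j!$ and $\omega\le1/10$,

$$\|S(g)-\omega g\|_2\le\omega^{k+1}+\omega^3\le\omega/5.$$

The same remainder bound gives $|S(t)|\le1+(|t|/(3\sqrt L))^{k+1}$. So $|S(t)|\le2$ for $|t|\le3\sqrt L$. Outside this interval, $S(t)^2/4\le e^{(k+1)t^2/(9L)}\le e^{t^2/4}$. The second claim follows from

$$\mathbb E\big[e^{g^2/4}1_{\{|g|>3\sqrt L\}}\big]\le\sqrt2\,e^{-9L/4}\le r/2.\qquad\square$$

## 11 Proof of Theorem 2

*Proof.* The sets $\mathcal M$ and $\mathcal F$ are convex, and $\mathcal F$ is symmetric. They have dimension $p^{O(k)}$, explicit separation oracles, and inscribed balls of inverse polynomial radius. The function $J$ is convex, and $\Lambda\le\mathrm{poly}(N)$. The ellipsoid method and Lemma 1(i) give the running time.

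Apply Theorem 1 with $\delta/2$. The sample size gives $\kappa\le\lambda^2$, so the initial error is at most $C_1\mathcal E_1$. This settles the case $\rho L\le C_0\lambda$. Otherwise, lowering $k$ increases $\mathcal E_k$ by a factor of at most $3$, and afterwards (S.6) holds. Whether or not $u$ is reset,

$$\|u-\beta^*\|\le2C_1\mathcal E_1\le C\sigma\sqrt{arL}.\tag{S.7}$$

By Markov's inequality and Lemma S.4, with probability at least $1-\delta/2$, both the inliers and the reference sample have uniform deviation at most $\lambda/2$ over $\mathcal G$, and all their points satisfy $\|\bar\Phi\|\le n/2\le N$. We work on this event.

We have $\mathbb P(B)\ge c\bar\sigma$, so $P_O[1]\le Ca$ and $P_D[1]\le Cr$. Moreover, $x^\perp$ is independent of $B$. Let $M'\in\mathcal M$ and $f\in\mathcal F$, and let $v\in u^\perp$ be a unit vector. If $\psi$ is one of $wh_{M'}$, $(h_{M'}-a/r)_+$, $wf\langle v,x\rangle$ or $wyf$, then

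$$\big|P_I[\psi]-\mathbb E[\psi\mid B]\big|\le Ca.\tag{S.8}$$

For the first three choices we also have $\mathbb E[\psi\mid B]=\mathbb E\psi$ and

$$|\tilde P[\psi]-\mathbb E\psi|\le a/2.\tag{S.9}$$

*Step 1: the corruptions have little effect.* For $M'\in\mathcal M$, the tail constraint in $\mathcal M$ gives, with (S.8) and (S.9),

$$P_D[h_{M'}]\le(a/r)P_D[1]+P_I[(h_{M'}-a/r)_+]\le Ca.$$

Lemma 1(ii) then gives $P_O[wh_{M'}]\le Ca$. For $f\in\mathcal F$, the square $f^2$ is some $h_{M'}$. By Cauchy–Schwarz and (S.8),

$$\big|\hat P[wyf]-\mathbb E[wyf\mid B]\big|\le Ca.\tag{S.10}$$

*Step 2: the true parameter nearly solves the program.* Let $\chi^*$ be the projection of $\beta^*$ onto $u^\perp$. Put $Z=\langle u,x\rangle$ and $\alpha=\langle u,\beta^*\rangle$. By (2), $c/\sigma\le\eta\le C/\sigma$ and

$$\theta(\langle\beta^*,x\rangle)=\theta(Z)+\theta'(Z)\big((\alpha-1)Z+\langle\chi^*,x\rangle\big)+O\big(\langle\beta^*-u,x\rangle^2/\sigma^2\big).$$

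The functions $\theta(Z)$ and $Z\theta'(Z)$ are odd, so they have mean zero given $B$ and $x^\perp$. By (S.7),

$$\big\|\mathbb E[y\mid B,x^\perp]-\eta\langle\chi^*,x\rangle\big\|_2\le C\|u-\beta^*\|^2/\sigma^2\le CarL\le Ca.$$

Also $\|wf\|_2\le1$ and $\eta\|\chi^*\|\le C$. With (S.9) and (S.10), this yields $J(\chi^*)\le Ca$. Hence $J(\hat\chi)\le Ca$.

*Step 3: every near-solution is accurate.* Assume $\hat\chi\ne\chi^*$. Put

$$v=\frac{\hat\chi-\chi^*}{\|\hat\chi-\chi^*\|},\qquad f=\tfrac12\sqrt{a/r}\,S(\langle v,x\rangle).$$

Since $\omega\sqrt{a/r}\le1/10$, Lemma S.5 gives $\mathbb Ef^2\le1/100$ and $\mathbb E(f^2-a/r)_+\le a/2$. The uniform deviation bound for the reference sample then shows that $f\in\mathcal F$.

Next, $\mathbb E(1-w)^2\le\mathbb Eh_M=\operatorname{tr}M\le1/100$. By Cauchy–Schwarz, $\mathbb E[w\langle v,x\rangle^2]\ge1-\sqrt3/10\ge4/5$. Lemma S.5 and (S.9) give

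$$\tilde P[wf\langle v,x\rangle]\ge\tfrac12\sqrt{a/r}\,\big(\tfrac45-\tfrac15\big)\omega-\tfrac a2\ge\tfrac15\omega\sqrt{a/r},$$

where we used $\sqrt{ar}\le r\sqrt L\le\omega/5$. Therefore

$$\eta\|\hat\chi-\chi^*\|\cdot\tfrac15\omega\sqrt{a/r}\le J(\hat\chi)+J(\chi^*)\le Ca.$$

Since $\sigma=\sigma_+\bar\sigma$, this gives $\|\hat\chi-\chi^*\|\le C\sigma\sqrt{arL}/k\le C\mathcal E_k$.

If $u=0$, then $\chi^*=\beta^*$. Otherwise $\|\chi^*\|\le1/2$ and $\beta^*=\chi^*+\sqrt{1-\|\chi^*\|^2}\,u$. In both cases $\|\hat\beta-\beta^*\|\le C\|\hat\chi-\chi^*\|$. $\square$

## 12 Proof of Corollary 1

*Proof.* Let $\Delta=\|\hat\beta-\beta^*\|$, and let $W$ be the event that the two classifiers disagree. The excess risk equals $\mathbb E[|\theta(\langle\beta^*,x\rangle)|1_W]$. We have $|\theta(t)|\le\min\{1,C|t|/\sigma\}$ and $\mathbb P(W)\le\Delta/2$. The claim follows from

$$\mathbb E[|\langle\beta^*,x\rangle|1_W]=(1-\langle\hat\beta,\beta^*\rangle)/\sqrt{2\pi}=\Delta^2/\sqrt{8\pi}.\qquad\square$$

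## 13 Technical lemma for proving Theorem 3

**Tools: polynomial inequalities and the Poincaré inequality**

Let $q$ be a real polynomial of degree at most $k$ with $-m_-\le q\le m_+$ on $[-R,R]$. The Bernstein–Szegő and Markov inequalities [3, Section 5.1] give, on that interval,

$$(R^2-z^2)\,q'(z)^2\le k^2(m_+-q(z))(m_-+q(z)),\qquad|q'(z)|\le\frac{k^2}R(m_++m_-).\tag{S.11}$$

A standard normal variable conditioned on an interval satisfies $\operatorname{Var}f\le\mathbb E(f')^2$ [5]. We write $\phi$ for the standard normal density.

**Lemma S.6.** *Assume (S.6). Let $f$ be continuously differentiable, with*

$$f(0)=0,\qquad|f'(z)|\le\frac{\sqrt{arL}}{4k}\,e^{|z|/\sqrt L}.$$

*Then there is a function $\tilde f$, orthogonal in $L^2(\phi)$ to the Hermite polynomials of degrees $1,\dots,k$, such that*

$$|\tilde f|\le r^{1/5},\qquad\mathbb E(\tilde f(g)-f(g))_+\le2a,\qquad\mathbb E(f(g)-\tilde f(g))_+\le2r.$$

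*Proof.* Put $R=\sqrt L$ and $U=[-R/2,R/2]$. Split $[-R,R]$ into equal cells of length between $r^{1/4}/2$ and $r^{1/4}$. Let $\mathcal K$ be the polytope of functions $\nu$ that are constant on cells, vanish outside $[-R,R]$, and satisfy $\int\nu_+\le a$ and $\int\nu_-\le r$. Let $\mathcal Q$ be the space of polynomials of degree at most $k$ with $\int_Uq\phi=0$.

Fix $q\in\mathcal Q$. Let $m_+\ge0$ and $-m_-\le0$ be its maximum and minimum on $[-R,R]$. Under the normal law conditioned on $U$, the mean of $q$ is zero. So the Poincaré inequality and (S.11) give

$$\operatorname{Var}q\le\frac{4k^2}{3L}\,\mathbb E[(m_+-q)(m_-+q)]\le\frac{4k^2}{3L}m_+m_-,\qquad\operatorname{Var}f\le\frac{arL}{4k^2}.$$

By Cauchy–Schwarz,

$$\Big|\int_Ufq\phi\Big|\le\sqrt{ar\,m_+m_-}\le\tfrac12(am_++rm_-).\tag{S.12}$$

Now let $\nu$ place mass $a$ on a cell containing a maximizer of $q$, and mass $-r$ on a cell containing a minimizer. By the second part of (S.11),

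$$\int q\nu\ge am_++rm_--2ar^{1/4}\sqrt L\,(m_++m_-)\ge\tfrac12(am_++rm_-).\tag{S.13}$$

The last step uses $2ar^{1/4}\sqrt L\le2r^{5/4}L^{3/2}\le r/2$.

The elements of $\mathcal K$ define a compact convex set of linear functionals on $\mathcal Q$. By (S.12) and (S.13), no $q$ separates the functional $q\mapsto-\int_Ufq\phi$ from this set. Hence one $\nu\in\mathcal K$ satisfies $\int_Ufq\phi+\int q\nu=0$ for all $q\in\mathcal Q$. Equivalently, there is a number $f_0$ such that

$$\int_Ufq\phi+\int q\nu=f_0\int_Uq\phi\quad\text{whenever }\deg q\le k.$$

We have $\|f(g)\|_2\le CrL$, so taking $q=1$ gives $|f_0|\le CrL$. Define

$$\tilde f=f1_U+f_01_{U^c}+\nu/\phi.$$

Then $\int\tilde fq\phi=f_0\int q\phi$ whenever $\deg q\le k$, which is the required orthogonality.

On $[-R,R]$ we have $\phi\ge c\sqrt r$, so $|\nu/\phi|\le CLr^{1/4}$. On $U$ we have $|f|\le rL^{3/2}$. Thus $|\tilde f|\le r^{1/5}$. Finally, $\tilde f-f=\nu/\phi+(f_0-f)1_{U^c}$, and Cauchy–Schwarz gives

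$$\int_{U^c}|f_0-f|\phi\le CrL\,r^{1/16}\le r.$$

This proves the two mass bounds. $\square$

We always take the lexicographically first solution $\nu$. Then $\tilde f$ depends measurably on any parameter on which $f$ depends continuously.

## 14 Proof of Theorem 3

*Proof.* (i) Take $\beta^\pm=(\cos\alpha,\pm\sin\alpha,0,\dots,0)$ with $0\le\alpha\le\pi/4$, and generate both labels from the same $x,\xi$. They differ only if $|x_1\cos\alpha+\sigma\xi|\le|x_2|\sin\alpha$, where $x_1,x_2$ are the first two coordinates. The density of $x_1\cos\alpha+\sigma\xi$ is at most $C/\sigma_+$. So for $\sin\alpha=c\min\{1,\sigma_+\lambda\}$, the labels differ with probability at most $\lambda/2$.

With probability at least $1/2$, they differ on at most $\lambda n$ samples. The adversary then inserts a copy of each such sample with the opposite label, which produces the same data under both parameters. Any output is at distance at least $\sin\alpha$ from one of them. This proves (i).

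(ii) First suppose $\rho L\le C_0k^2\lambda$, so that $\mathcal E_k\le C\sigma_+\lambda$. The normalization of $\max\{P_{\beta^+},P_{\beta^-}\}$ is a corruption of both laws from (i), and the claim follows. From now on we may assume (S.6).

*Step 1: the hard distributions.* Let $c_1$ be a small constant, and let $c_2$ be small relative to $c_1$. For unit vectors $v$ with first coordinate zero, put

$$\Delta=\min\{1/2,\ c_2\sigma\sqrt{arL}/k\},\qquad\beta_v=(\sqrt{1-\Delta^2},0,\dots,0)+\Delta v.$$

Then $\Delta\ge c\min\{1,\mathcal E_k\}$. Write $t=y\sqrt{1-\Delta^2}\,x_1/\sigma$, $z=\langle v,x\rangle$ and $\gamma=\Delta/\sigma$. Relative to Gaussian measure times counting measure, $P_{\beta_v}$ has density

$$\Psi(t+y\gamma z)=\Psi(t)+c_1e^{-|t|}f_{t,y}(z),$$

which defines $f_{t,y}$. By (2), $|f'_{t,y}(z)|\le C\gamma e^{\gamma|z|}/c_1$. Since $\gamma\le c_2\sqrt{arL}/k\le1/\sqrt L$, Lemma S.6 applies.

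For $|t|\le L^{1/4}$, let $\tilde f_{t,y}$ be the function it provides. For $|t|>L^{1/4}$, let $\tilde f_{t,y}=0$. Let $Q_v$ have density proportional to

$$\Psi(t)+c_1e^{-|t|}\tilde f_{t,y}(z).\tag{S.14}$$

For $|t|\le L^{1/4}$, (2) gives $\Psi(t)\ge ce^{-C\sqrt L}\ge4r^{1/5}$. So (S.14) always lies between $\frac34\Psi(t)$ and $\frac54\Psi(t)$.

For $|t|>L^{1/4}$, we have $e^{-|t|}\mathbb E|f_{t,y}(g)|\le CrLe^{-|t|}\le re^{-|t|/2}$. Also $\sum_y\mathbb Ee^{-|t|/2}\le C\bar\sigma$. Passing from $P_{\beta_v}$ to (S.14) therefore adds mass at most $Cc_1a\bar\sigma\le\lambda$ and removes mass at most $Cc_1r\bar\sigma\le\rho$. Thus $Q_v$ is a corruption of $P_{\beta_v}$.

*Step 2: their correlations.* Let $Q_0$ have the same $(x_1,y)$ marginal as $Q_v$, with the other coordinates independent standard normal. This law does not depend on $v$. Write $dQ_v/dQ_0=1+H_v$, so that $|H_v|\le1$.

Given $(x_1,y)$, the Hermite expansion of $H_v$ in $\langle v,x\rangle$ has no terms of degree at most $k$. Normalized Hermite polynomials of degrees $i,j$ in $\langle v,x\rangle$ and $\langle v',x\rangle$ have inner product $1_{\{i=j\}}\langle v,v'\rangle^j$. Hence

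$$|Q_0[H_vH_{v'}]|\le|\langle v,v'\rangle|^{k+1}.$$

Two independent uniform choices of $v$ satisfy $|\langle v,v'\rangle|>p^{-1/4}$ with probability at most $2e^{-(p-1)/(2\sqrt p)}$. So there is a set $\mathcal V$ of at least $e^{c\sqrt p}$ such vectors whose pairwise inner products are at most $p^{-1/4}$ in absolute value.

*Step 3: counting queries.* Fix a query $\psi$, and suppose that $|Q_v[\psi]-Q_0[\psi]|>\tau$ for $j$ vectors $v\in\mathcal V$. Sum the corresponding $H_v$ with suitable signs. Cauchy–Schwarz gives

$$j^2\tau^2\le j+j^2p^{-(k+1)/4},\qquad\text{so}\qquad j\le p^{(k+1)/4}/3.$$

Let the oracle answer $Q_0[\psi]$ whenever that answer is valid, and $Q_v[\psi]$ otherwise. Fix the algorithm's random bits, and consider the run in which every answer is $Q_0[\psi]$. By the bound on the number of queries, this is the actual run for at least two thirds of the $v\in\mathcal V$.

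The $\beta_v$ are more than $\Delta$ apart, so the output of that run is within $\Delta/2$ of at most one of them. Averaging over the random bits, some $v$ gives error at least $\Delta/2$ with probability at least $2/3-1/|\mathcal V|\ge1/2$. $\square$
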